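\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\overline{\mathbb{R}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\MF}{${\rm (MFCQ)}_\infty$}
\newcommand{\wK}{\widetilde K}
\newcommand{\lev}{_{\infty,\le\bar y}}

\title[Changes of Variables and Conditions at Infinity]{Changes of Variables and Conditions at Infinity for Vector Polynomial Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Palais--Smale condition, the Cerami condition and $M$-tameness of a constrained vector polynomial optimization problem are expressed through the Euclidean norm of its variables. We ask how much of the difference between them survives a polynomial change of variables. None of it does: an explicit substitution with one extra variable makes the three sets of values at infinity coincide at every level. In the opposite direction, a change of variables can enlarge them to any three nested closed semi-algebraic sets of non-properness values, subject to a single restriction: the Cerami values contain no arc along which all objectives increase. We also characterize the triples of sets that occur for some problem, for some unconstrained problem, and for some problem that is bounded from below.
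\end{abstract}
\maketitle

\section{Introduction}

Let $f=(f_1,\ldots,f_p)$, $g=(g_1,\ldots,g_l)$ and $h=(h_1,\ldots,h_m)$ be polynomial mappings on $\R^n$. We study the problem
\begin{equation}\label{VPO}
{\rm Min}_{\R^p_+}\{f(x)\colon x\in S\},\qquad S:=\{x\in\R^n\colon g(x)=0,\ h(x)\ge0\},\tag{VPO}
\end{equation}
where vector inequalities are componentwise. As in Duan, Jiao, Wu and Zhou \cite{DJWZ}, we assume that $S$ is unbounded and satisfies the Mangasarian--Fromovitz constraint qualification at infinity, written \MF. This means that at every $x\in S$ of large norm the $\nabla g_i(x)$ are independent, and some $\xi\in\ker dg(x)$ has $dh_j(x)\xi>0$ for all active $j$.

\subsection{Values at infinity and reformulations}
\emph{Multipliers} at $x\in S$ are vectors $(\tau,\lambda,\nu)\in\R^p_+\times\R^l\times\R^m_+$ with $\nu_jh_j(x)=0$ for all $j$. Put
$$\Lambda:=\sum_k\tau_k\nabla f_k(x)-\sum_i\lambda_i\nabla g_i(x)-\sum_j\nu_j\nabla h_j(x).$$
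The \emph{Rabier function} $v(x)$ is the infimum of $\|\Lambda\|$ over the multipliers with $\sum_k\tau_k=1$. The \emph{tangency variety} $\Gamma(f,S)$ consists of the $x\in S$ at which $\Lambda=\mu x$ for some multipliers and some $\mu\in\R$, not all zero.

We say that $\{x^\ell\}\subset S$ \emph{escapes with value} $y\in\R^p$ if $\|x^\ell\|\to\infty$ and $f(x^\ell)\to y$. For $\bar y\in\ER^p$ let $S_{\bar y}:=\{x\in S\colon f(x)\le\bar y\}$, and let $J\lev(f,S)$ be the set of values of escaping sequences in $S_{\bar y}$. Requiring in addition that
$$v(x^\ell)\to0,\qquad \|x^\ell\|\,v(x^\ell)\to0,\qquad\text{or}\qquad x^\ell\in\Gamma(f,S)$$
defines $\wK\lev(f,S)$, $K\lev(f,S)$ and $T\lev(f,S)$, respectively. These four sets are closed and semi-algebraic. Their emptiness is called, in the same order, \emph{properness}, the \emph{Palais--Smale condition}, the \emph{Cerami condition} and \emph{$M$-tameness} at $\bar y$. We omit $\bar y$ when all its entries are $+\infty$, and call $(T_\infty,K_\infty,\wK_\infty)$ the \emph{triple} of the problem. By \cite[Theorem 4.1]{DJWZ},
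\begin{equation}\label{chain}
T\lev(f,S)\subset K\lev(f,S)\subset\wK\lev(f,S)\subset J\lev(f,S).
\end{equation}

Once constraints are allowed, the same problem can be written in many systems of variables.

\begin{definition}
A \emph{change of variables} consists of a set $V=\{z\in\R^{n'}\colon G(z)=0,\ H(z)\ge0\}$ and a mapping $\pi\colon\R^{n'}\to\R^n$, where $G$, $H$, $\pi$ are polynomial mappings, such that
\begin{itemize}
\item[(i)] on $V$, the components of $G$ have independent gradients and those of $H$ are positive;
\item[(ii)] $\pi|_V$ is a diffeomorphism onto $\R^n$.
\end{itemize}
We write $e:=(\pi|_V)^{-1}$. The corresponding \emph{reformulation} of \eqref{VPO} has the objective $f':=f\circ\pi$ and the feasible set
$$S':=\{G=0,\ g\circ\pi=0,\ H\ge0,\ h\circ\pi\ge0\}=e(S).$$
\end{definition}

The simplest instance is to give a name $z=P(x)$ to a polynomial expression. A reformulation is again a polynomial problem satisfying \MF\ (Lemma~\ref{formula}). It has the same image, the same Pareto values and the same sets $J\lev$, and $\pi$ matches the Pareto solutions. This leads to our question: \emph{which of the gaps in \eqref{chain} belong to the problem, and which only to the variables in which it is written?}

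\subsection{Backgrounds}
Kim, Ph\d{a}m and Tuyen \cite{KPT} used sets of this kind to obtain Pareto solutions of unconstrained polynomial problems. The constrained versions above are those of \cite{DJWZ}. There the four conditions are shown to be equivalent at any $\bar y\in f(S)$ for which $f$ is bounded from below on $S_{\bar y}$. Related existence results cover Lipschitz data \cite{KMPT}, scalar semi-algebraic data \cite{LLP} and Newton nondegenerate data \cite{JLP}. These works keep the variables fixed.

In singularity theory, where the multipliers have arbitrary signs, it is known that the choice of variables matters. P\u{a}unescu and Zaharia \cite{PZ} found components of polynomial automorphisms that violate the Cerami (Malgrange) condition. Dias, Ruas and Tib\u{a}r \cite[Example 5.9]{DRT} observed that the first inclusion in \eqref{chain} can be strict. Tangency to the levels of a general proper function is the subject of $\rho$-regularity \cite{DRT}, and Dias and Tib\u{a}r \cite{DT} vary the center of the spheres. In nonlinear analysis, the Cerami condition is read as a Palais--Smale condition for another complete metric \cite{Ekeland}. The main general restriction known for asymptotic critical values is the dimension bound of Kurdyka, Orro and Simon \cite{KOS}. We know of no earlier description of the sets that can occur, either for a fixed problem or over all problems.

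\subsection{Our contributions}
\begin{itemize}
\item[(i)] One extra variable closes the first two gaps in \eqref{chain}, for all $\bar y$ at once, without changing the tangency values (Theorem~\ref{collapse}).
\item[(ii)] Let $T_\infty(f,S)\subset T\subset K\subset L\subset J_\infty(f,S)$ be closed semi-algebraic sets. Then $(T,K,L)$ is the triple of a reformulation if and only if $K$ contains no strictly increasing arc (Theorem~\ref{main}). This is our main result.
\item[(iii)] If one of the Palais--Smale, Cerami and $M$-tameness conditions holds in some reformulation, then all three do in some reformulation. Each of them holds in every reformulation exactly when the problem is proper (Corollary~\ref{two}).
\item[(iv)] We determine all triples, and realize each of them without constraints (Theorem~\ref{inverse}). We also determine the triples of problems that are bounded from below (Theorem~\ref{below}). These are converses to Theorems 4.1 and 4.2 of \cite{DJWZ}.
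\end{itemize}

Sect.~\ref{S2} collects the semi-algebraic tools, and Sect.~\ref{S3} constructs changes of variables with a prescribed metric. Items (i)--(iii) are proved in Sect.~\ref{S4} and item (iv) in Sect.~\ref{S5}. Sect.~\ref{S6} states what remains open.

\section{Preliminaries}\label{S2}

We write $\one:=(1,\ldots,1)\in\R^p$, $\sigma(t):=t/\sqrt{1+t^2}$ and $\dist(y,\emptyset):=+\infty$. The notation $a\asymp b$ means that each side is at most a constant times the other. \emph{Nash} means smooth and semi-algebraic. We freely use the Tarski--Seidenberg theorem, semi-algebraic choice, cell decomposition, Nash stratifications and Nash tubular neighborhoods \cite{BCR,DM}.

A \emph{gauge} is a proper $C^1$ semi-algebraic function $\rho\colon\R^n\to[2,\infty)$. Every continuous semi-algebraic function on $\R^n$ is bounded in absolute value by a power of any given gauge.

\begin{lemma}\label{curves}
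Let $B\subset\R^d$ be semi-algebraic. In both assertions, the meaning of ``large $r$'' may depend on $b\in B$.
\begin{itemize}
\item[(i)] Let $\rho$ be a gauge or the norm, and let $F\colon X\to\R^d$ be semi-algebraic, $X\subset\R^n$. Suppose that each $b\in B$ is the limit of $F$ along a sequence tending to infinity. Then there is a semi-algebraic family $z(b,r)\in X$, defined for large $r$, with $\rho(z(b,r))=r$ and $F(z(b,r))\to b$ as $r\to\infty$.
\item[(ii)] Let $\varphi(b,r)\ge0$ be semi-algebraic and defined for large $r$. There is an integer $\alpha\ge1$, independent of $b$, such that for large $r$ we have $\varphi(b,r)\ge r^{-\alpha}$ if $\varphi(b,\cdot)>0$, and $\varphi(b,r)\le r^{-1/\alpha}$ if $\varphi(b,\cdot)\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The infimum of $\|F-b\|$ on $X\cap\{\rho=r\}$ is semi-algebraic in $r$ and has lower limit $0$, so it tends to $0$. Choose $z(b,r)$ attaining it up to $1/r$.

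(ii) The graphs of the functions $\varphi(b,\cdot)$ lie on plane algebraic curves of bounded degree. Hence only finitely many leading exponents occur in their Puiseux expansions at infinity; see also \cite[Section 4]{DM}.
\end{proof}

We need three classical results on Nash functions.

\begin{theorem}\label{nash}
\begin{itemize}
\item[(i)] {\rm(Efroymson--Shiota \cite{Shiota})} Let $q$ be a $C^\kappa$ semi-algebraic function on $\R^n$, $\kappa\in\{0,1\}$, and let $\delta$ be a positive continuous semi-algebraic function. There is a Nash function $\tilde q$ such that the derivatives of $\tilde q-q$ of orders $0,\ldots,\kappa$ are bounded by $\delta$.
\item[(ii)] {\rm(Artin--Mazur \cite[Theorem 8.4.4]{BCR})} For a Nash mapping $\psi$ on $\R^n$ there are a nonsingular $n$-dimensional algebraic set $W\subset\R^n\times\R^d$, a Nash mapping $\omega\colon\R^n\to\R^d$ whose graph is open in $W$, and a polynomial mapping $\hat\psi$ with $\psi(x)=\hat\psi(x,\omega(x))$.
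\item[(iii)] {\rm(Mostowski \cite[Section 2.7]{BCR})} Given two disjoint closed semi-algebraic subsets of a Euclidean space, there is a function that is positive on the first, negative on the second, and obtained from polynomials by finitely many sums, products and square roots of everywhere positive functions.
\end{itemize}
\end{theorem}

For any two disjoint closed semi-algebraic sets there is a $C^1$ semi-algebraic function with values in $[0,1]$ that equals $0$ on one and $1$ on the other. Indeed, approximate a continuous one by (i) and compose with a piecewise polynomial step function. We call such a function a \emph{cutoff}.

\begin{definition}
A semi-algebraic set $A\subset\R^p$ is \emph{thin} if it contains no \emph{strictly increasing arc}, that is, no $C^1$ semi-algebraic arc $y(t)$ with $y_k'(t)>0$ for all $k$ and $t$.
\end{definition}

For $p=1$, thin means finite. In general a thin set has dimension less than $p$, but the diagonal of $\R^2$ is not thin.

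\begin{lemma}\label{wall}
If $A$ is thin, there are an open semi-algebraic set $U\subset\R^p$ and a Nash function $\phi\colon U\to\R$ such that $A\cap U$ is dense in $A$, $\phi=0$ on $A\cap U$, and $\nabla\phi\in\R^p_+\setminus\{0\}$ on $U$.
\end{lemma}
\begin{proof}
Stratify $A$ into Nash manifolds. The tangent spaces of the strata miss $\inte\R^p_+$. By Gordan's theorem we can choose, semi-algebraically in $a\in A$, a vector $\tau(a)\in\R^p_+\setminus\{0\}$ normal to the stratum at $a$.

Let $B$ be the part of one stratum on which $\tau$ has a given support $I$, and let ${\rm pr}\colon\R^p\to\R^I$ be the projection. Choose a semi-algebraic section $s\colon{\rm pr}(B)\to B$, and stratify ${\rm pr}(B)$ into Nash manifolds $Y$ on which $s$ and $\tau\circ s$ are Nash. The field $\mathbf n:={\rm pr}\circ\tau\circ s$ has positive entries. It is normal to $Y$, since $\langle\mathbf n,\eta\rangle=\langle\tau\circ s,ds\,\eta\rangle=0$ for $\eta$ tangent to $Y$. If $\varpi$ is a Nash retraction of a neighborhood onto $Y$, then $\langle\mathbf n(\varpi y),y-\varpi y\rangle$ vanishes on $Y$ and has gradient $\mathbf n$ there. Restrict this function to the open set where its partial derivatives are positive, and compose it with ${\rm pr}$.

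We obtain finitely many Nash functions $\phi_i\colon U_i\to\R$, with gradients in $\R^p_+\setminus\{0\}$, whose zero sets $Z_i$ cover $A$. Let $A_i$ be the interior, relative to $A$, of $(A\cap Z_i)\setminus\bigcup_{j<i}Z_j$. The $A_i$ are the interiors of the pieces of a finite semi-algebraic partition, so their union is dense in $A$. The open sets
$$U_i':=\{y\in U_i\colon\dist(y,A_i)<\dist(y,A\setminus A_i)\}$$
are disjoint, and $U_i'\cap A=A_i$. Take $U:=\bigcup_iU_i'$ and $\phi:=\phi_i$ on $U_i'$.
\end{proof}

\section{Reformulations and Their Properties}\label{S3}

For $x\in S$ consider the linearized cone and the set of normalized descent directions,
\begin{align*}
C(x)&:=\{\xi\in\R^n\colon dg(x)\xi=0,\ dh_j(x)\xi\ge0\text{ whenever }h_j(x)=0\},\\
D(x)&:=\{\xi\in C(x)\colon df(x)\xi\le-\one\}.
\end{align*}
For a gauge $\rho$, let $w_\rho(x)$ be the minimum of $\|\Lambda-\mu\nabla\rho(x)\|$ over the multipliers and the $\mu\in\R$ with $\|(\tau,\lambda,\nu,\mu)\|_1=1$. This function is semi-algebraic and lower semicontinuous on $S$, and
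\begin{equation}\label{lip}
|w_\rho-w_{\tilde\rho}|\le\|\nabla\rho-\nabla\tilde\rho\|.
\end{equation}
Let $\Gamma^\rho$ be its zero set. Define $T^\rho_{\le\bar y}$ and $T^\rho$ like $T\lev$ and $T_\infty$, with $\Gamma^\rho$ in place of $\Gamma(f,S)$. The gauge $2+\|x\|^2$ gives back $\Gamma(f,S)$. Composing $\rho$ with a function of positive derivative does not change $\Gamma^\rho$.

\begin{lemma}\label{formula}
Every reformulation satisfies \MF. Its tangency variety is $e(\Gamma^\rho)$ for the Nash gauge $\rho=2+\|e\|^2$, and its Rabier function $v'$ satisfies
\begin{equation}\label{dual}
\frac1{v'(e(x))}=\inf\{\|de(x)\xi\|\colon\xi\in D(x)\},\qquad x\in S,
\end{equation}
where $1/0=\inf\emptyset=+\infty$.
\end{lemma}
\begin{proof}
The mapping $e$ is a diffeomorphism onto a closed set, so $\|e(x)\|\to\infty$ exactly when $\|x\|\to\infty$. The constraints $H\ge0$ are never active, and the gradients of the components of $G$ form a basis of the normal space of $V$. Thus the linear relations that define \MF\ and the tangency variety may be tested on the tangent space $de(x)\R^n$. This gives the first two assertions.

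The last one is the usual duality for multiobjective steepest descent (cf.\ \cite{FS}). For a polyhedral cone $C$ with dual cone $C^*$ we have $\dist(a,C^*)=\max\{-\langle a,\xi\rangle\colon\xi\in C,\ \|\xi\|\le1\}$. By the minimax theorem, for any vectors $a_1,\ldots,a_p$,
\begin{equation}\label{minimax}
\dist({\rm conv}\{a_k\},C^*)=\max_{\xi\in C,\ \|\xi\|\le1}\ \min_k\,(-\langle a_k,\xi\rangle).
\end{equation}
Apply this to $a_k=\nabla f_k'(e(x))$ and to the linearized cone of $S'$, which is $de(x)C(x)$. The left side is $v'(e(x))$ by Farkas' lemma, and \eqref{dual} follows by homogeneity.
\end{proof}

\begin{lemma}\label{trans}
For each gauge $\rho$ there is an integer $\alpha(\rho)\ge1$ with the following property. If $\bar y\in\ER^p$ and $\{x^\ell\}\subset S_{\bar y}$ escapes with a value $y\notin T^\rho_{\le\bar y}$, then for large $\ell$
\begin{itemize}
\item[(i)] $w_\rho(x^\ell)\ge\rho(x^\ell)^{-\alpha(\rho)}$;
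\item[(ii)] some $\xi^\ell\in D(x^\ell)$ satisfies $d\rho(x^\ell)\xi^\ell=0$ and $\|\xi^\ell\|\le\rho(x^\ell)^{\alpha(\rho)}$.
\end{itemize}
\end{lemma}
\begin{proof}
There are finitely many patterns of infinite entries of $\bar y$, so we may fix one. Consider the semi-algebraic set of parameters $b=(\bar y,y,\delta)$, $\delta>0$, for which the closed set
$$E_b:=\{x\in S_{\bar y}\colon\|f(x)-y\|\le\delta,\ \rho(x)\ge1/\delta\}$$
misses $\Gamma^\rho$. By lower semicontinuity, $\varphi(b,r):=\min(\{1\}\cup w_\rho(E_b\cap\{\rho=r\}))$ is positive. The given sequence eventually lies in some $E_b$, so Lemma~\ref{curves}(ii) proves (i).

Now apply \eqref{minimax} to $a_k=\nabla f_k(x^\ell)$ and $C=C(x^\ell)\cap\ker d\rho(x^\ell)$. The left side is at least $w_\rho(x^\ell)$, which proves (ii).
\end{proof}

\begin{lemma}\label{alg}
For every Nash mapping $\psi$ on $\R^n$ there are a change of variables and a polynomial mapping $\hat\psi$ with $\psi=\hat\psi\circ e$.
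\end{lemma}
\begin{proof}
Take $W$ and $\omega$ from Theorem~\ref{nash}(ii), and let $W_0$ be the graph of $\omega$. Let $P(x,z)$ be a column of generators of the ideal of $W$. On $W_0$ the kernel of $dP$ is the tangent space of the graph, so $\partial_zP$ is injective there. The mapping $G:=(\partial_zP)^{\top}P$ vanishes on $W_0$, where $\partial_zG=(\partial_zP)^\top\partial_zP$ is invertible. Hence the closed set $W_0$ is open in $G^{-1}(0)$.

Theorem~\ref{nash}(iii) gives a function $\Theta$ that is positive on $W_0$ and negative on $G^{-1}(0)\setminus W_0$. For each successive square root $\sqrt{R_i}$ in $\Theta$, add a variable $t_i$ and the constraints $t_i^2=R_i$, $t_i\ge0$. Then $\Theta$ becomes a polynomial. These constraints, together with $G=0$ and $\Theta\ge0$, define the required set $V$, and $\pi$ is the projection to $x$.
\end{proof}

\begin{lemma}\label{metric}
Let $\rho$ be a Nash gauge, $q$ a $C^1$ semi-algebraic mapping on $\R^n$ with $\|q\|\le\rho$, and $\beta\ge1$ an integer with $\|x\|\le\rho(x)^\beta$ for all $x$. There is a change of variables such that $\|e\|=3\rho$ and, uniformly in $x$ and $\xi$,
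\begin{equation}\label{asymp}
\|de\,\xi\|\asymp|d\rho\,\xi|+\|dq\,\xi\|+\rho^{-\beta}\|\xi\|.
\end{equation}
\end{lemma}
\begin{proof}
Choose a Nash mapping $\tilde q$ with $\|\tilde q-q\|+\|d\tilde q-dq\|\le\rho^{-\beta}$, and put $\psi:=(\tilde q,\rho^{-\beta}x)$. Then $\|\psi\|\le2\rho$. Since $\|d(\rho^{-\beta}x)\xi-\rho^{-\beta}\xi\|\le\beta|d\rho\,\xi|$, the right side of \eqref{asymp} is comparable to $|d\rho\,\xi|+\|d\psi\,\xi\|$.

Lemma~\ref{alg} gives a change of variables $(G_0,H_0,\pi_0,e_0)$ with $\rho=\hat\rho\circ e_0$ and $\psi=\hat\psi\circ e_0$. For a large integer $N$, the mapping $u:=\rho^{-N}e_0$ satisfies $\|u\|\le1$ and $\|du\|\le\rho^{-\beta}$. Put
$$t:=\sqrt{8\rho^2-\|u\|^2-\|\psi\|^2}\ \ge\rho,\qquad e:=(u,\rho,\psi,t).$$
Then $\|e\|=3\rho$ and $|dt\,\xi|\le8|d\rho\,\xi|+\|du\,\xi\|+2\|d\psi\,\xi\|$, so \eqref{asymp} holds.

The image of $e$ is the set of $(u,s,z,t)$ satisfying
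\begin{gather*}
G_0(s^Nu)=0,\quad s=\hat\rho(s^Nu),\quad z=\hat\psi(s^Nu),\quad t^2+\|u\|^2+\|z\|^2=8s^2,\\
H_0(s^Nu)\ge0,\quad t\ge0.
\end{gather*}
On this set $s\ge2$ and the inequalities are strict. In the local coordinates $(s^Nu,s,z,t)$ the equations form a triangular system, so their gradients are independent. Finally, take $\pi:=\pi_0(s^Nu)$.
\end{proof}

\section{Palais--Smale Condition, Cerami Condition and $M$-tameness under Changes of Variables}\label{S4}

We first close the gaps in \eqref{chain}.

\begin{theorem}\label{collapse}
Let $(f',S')$ be the reformulation in the variables $(u,s)\in\R^n\times\R$ given by
$$x=s^Nu,\qquad s=1+s^{2N}\|u\|^2.$$
If the integer $N$ is large enough, then for every $\bar y\in\ER^p$,
$$\wK\lev(f',S')=K\lev(f',S')=T\lev(f',S')=T\lev(f,S).$$
\end{theorem}
\begin{proof}
The new equation forces $s\ge1$ and has nonzero gradient on its solution set. It defines a change of variables with $e(x)=(s^{-N}x,s)$, where $s=1+\|x\|^2$. By Bernoulli's inequality, $\|e\|^2=s^2+(s-1)s^{-2N}$ has positive derivative in $s\ge1$. So the last equality follows from Lemma~\ref{formula}.

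Let $\rho:=2+\|x\|^2$ and $N>\alpha(\rho)$. Suppose that $\{x^\ell\}\subset S_{\bar y}$ escapes with a value outside $T\lev(f,S)$. The vectors of Lemma~\ref{trans}(ii) satisfy $de\,\xi^\ell=(s^{-N}\xi^\ell,0)\to0$, so $v'(e(x^\ell))\to\infty$ by \eqref{dual}. Hence $\wK\lev(f',S')\subset T\lev(f,S)$. The inclusions \eqref{chain} for $(f',S')$ finish the proof.
\end{proof}

\begin{remark}
For the Cerami condition alone, no substitution is needed. It suffices to add a variable $z$ and the constraint $z=\|x\|^{2N}$. Then $\|de\,\xi^\ell\|/\|e(x^\ell)\|\to0$ in the proof above, so $K\lev(f',S')=T\lev(f,S)$.
\end{remark}

We now ask how far the gaps can be opened. The next lemma, an ordered form of the Sard theorem at infinity of \cite{KOS}, gives an obstruction.

\begin{lemma}\label{thin}
The set $K_\infty(f,S)$ is thin.
\end{lemma}
\begin{proof}
Suppose that it contains a strictly increasing arc $y(t)$. Lemma~\ref{curves}(i), applied to $(f,\|x\|v)$, gives a semi-algebraic family $z(t,r)\in S$ with
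$$\|z\|=r,\qquad f(z)\to y(t),\qquad r\,v(z)\to0\qquad(r\to\infty).$$
The mapping $F:=(f(z),z/r)$ has a finite limit $F_\infty(t)$. After shrinking the interval $I$ of the parameter $t$, we may assume that $F$ and $F_\infty$ are $C^1$ on a strip $I\times(r_0,\infty)$.

We claim that $\partial_tF\to F_\infty'(t)$ for all but finitely many $t$. Otherwise, by cell decomposition, some component of $\partial_t(F-F_\infty)$ is bounded away from zero on a smaller strip. By the mean value theorem, this contradicts the convergence $F-F_\infty\to0$ at two different values of $t$.

Fix a $t$ for which the claim holds. Then $df(z)\partial_tz\to y'(t)$ and $\|\partial_tz\|=O(r)$. Moreover $\pm\partial_tz\in C(z)$, because $g(z)\equiv0$ and each active $h_j(z(\cdot,r))$ has a minimum at $t$. So $-c\,\partial_tz\in D(z)$ for some constant $c>0$ and all large $r$. By \eqref{dual} with $e={\rm id}$, the product $r\,v(z)$ is bounded away from zero, a contradiction.
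\end{proof}

The next lemma creates prescribed tangency values. A tangency is usually destroyed by Nash approximation, so we obtain our tangencies as constrained local extrema of the gauge, which persist.

\begin{lemma}\label{create}
Let $\rho_0$ be a gauge, $\bar y\in\ER^p$, and $A\subset J\lev(f,S)$ a closed thin set. There is a Nash gauge $\rho$ with
$$A\subset T^\rho_{\le\bar y}\qquad\text{and}\qquad T^\rho\subset A\cup T^{\rho_0}.$$
\end{lemma}
\begin{proof}
\emph{Step 1: escaping curves.} Take $U$ and $\phi$ from Lemma~\ref{wall}, and put $U_*:=\{y\in U\colon\phi(y)\ne0\}$. Let $\Sigma$ be the set of $x\in S$ at which $\Lambda=0$ for some nonzero multipliers, and let $A_0$ be the set of values of escaping sequences in $\Sigma\cap S_{\bar y}$. Then $A_0\subset T^\rho_{\le\bar y}$ for every gauge $\rho$. As $T^\rho_{\le\bar y}$ is closed, the first inclusion of the lemma only has to be proved for $A_1:=(A\cap U)\setminus A_0$.

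Each $y\in A_1$ is the value of an escaping sequence in $S_{\bar y}\setminus\Sigma$. By the Fritz John conditions, any $x\in S\setminus\Sigma$ is a limit of points $x'\in S$ with $f_k(x')<f_k(x)$ for all $k$. If $\phi(f(x))=0$, then $\phi(f(x'))<0$ for such $x'$ near $x$. So we may take the sequence in $S_{\bar y}\cap f^{-1}(U_*)$. Lemma~\ref{curves}(i) gives a semi-algebraic family
$$z(y,r)\in S_{\bar y}\cap f^{-1}(U_*),\qquad\rho_0(z(y,r))=r,\qquad f(z(y,r))\to y\qquad(y\in A_1).$$

\emph{Step 2: a $C^1$ gauge.} On $U$ put $u(y):=2\phi(y)+|\phi(y)|\,\sigma(y_1+\cdots+y_p)$. This function has the sign of $\phi$. On $U_*$ it is Nash, and all entries of
$$\nabla u=(2\pm\sigma)\nabla\phi+|\phi|\sigma'\one$$
are positive. On $\Omega:=f^{-1}(U_*)$ put $t:=1/|u\circ f|$ and $\varsigma:={\rm sign}(u\circ f)$. For integers $a\ge1$, let $X_a$ be the set of points of $\Omega$ where
$$\dist(f,A)\le\rho_0^{-1/a},\qquad\dist(f,\R^p\setminus U)\ge\rho_0^{-a},\qquad\rho_0^{1/a}\le t\le\rho_0^a.$$
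Each $X_a$ is closed in $\R^n$, and $X_a\subset\inte X_{a+1}$. By Lemma~\ref{curves}(ii) we can fix $a$ so that, for each $y\in A_1$, we have $z(y,r)\in X_a$ for large $r$.

Choose a cutoff $\theta$ equal to $0$ on $X_a$ and to $1$ off $\inte X_{a+1}$. Choose a cutoff $\chi$ equal to $1$ on $X_{a+1}$ and to $0$ off $\inte X_{a+2}$. Define
$$\rho_1:=(1-\chi)\rho_0+\chi\,(t+3+\varsigma\theta).$$
This is a gauge, since $\rho_1\ge\max\{2,\rho_0^{1/(a+2)}\}$.

\emph{Step 3: stable extrema.} For $z\in S\cap X_a$ choose, semi-algebraically, a closed ball $B_z\subset U_*$ centered at $f(z)$, of positive radius at most $1/\rho_0(z)$, on which $|u|\le2|u(f(z))|$. Put
\begin{align*}
E_z&:=\{x\in S\cap X_{a+1}\colon f(x)\le f(z),\ f(x)\in B_z\},\\
E_z'&:=\{x\in E_z\colon\theta(x)=1\text{ or }f(x)\in\partial B_z\}.
\end{align*}
These sets are compact, because $\rho_0\le t^{a+1}$ on $X_{a+1}$ and $t$ is bounded on $f^{-1}(B_z)$. For $x\in E_z$,
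\begin{equation}\label{far}
\rho_0(z)\le t(z)^a\le(2t(x))^a\le\rho_0(x)^{a(a+2)}.
\end{equation}
The sign $\varsigma$ is constant on $E_z$, and there
$$\varsigma\rho_1(x)-\varsigma\rho_1(z)=\Big(\frac1{u(f(x))}-\frac1{u(f(z))}\Big)+\theta(x).$$
On $B_z$ the function $u$ has constant sign and positive partial derivatives. So the bracket is nonnegative, and it vanishes only if $f(x)=f(z)$. Consequently
$$\gamma(z):=\min\big(\{1\}\cup\{\varsigma\rho_1(x)-\varsigma\rho_1(z)\colon x\in E_z'\}\big)>0.$$
By Lemma~\ref{curves}(ii) there is a $\beta$ such that, for each $y\in A_1$, we have $\gamma(z(y,r))\ge r^{-\beta}$ for large $r$.

\emph{Step 4: approximation.} Fix $N>\max\{\alpha(\rho_0),\,a(a+2)(\beta+1)\}$. Choose a Nash function $\rho$ with
$$|\rho-1-\rho_1|+\|\nabla\rho-\nabla\rho_1\|\le\rho_0^{-N}.$$
Then $\rho$ is a gauge. Let $z=z(y,r)$ with $y\in A_1$ and $r$ large. By \eqref{far} we have $|\rho-1-\rho_1|\le r^{-\beta-1}<\gamma(z)/2$ on $E_z$. So $\varsigma\rho>\varsigma\rho(z)$ on $E_z'$, and a minimizer $x$ of $\varsigma\rho$ on $E_z$ lies outside $E_z'$. Thus $x\in\inte X_{a+1}$ and $f(x)\in\inte B_z$. It follows that $x$ is a local minimizer of $\varsigma\rho$ on $S\cap\{f\le f(z)\}$, and the Fritz John conditions give $x\in\Gamma^\rho$. We have $f(x)\le\bar y$. As $r\to\infty$, we also have $f(x)\to y$ and, by \eqref{far}, $\|x\|\to\infty$. Hence $y\in T^\rho_{\le\bar y}$.

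Finally, let $\{x^\ell\}$ escape with a value outside $A\cup T^{\rho_0}$. For large $\ell$ we have $x^\ell\notin X_{a+2}$, so $\rho_1=\rho_0$ near $x^\ell$. By \eqref{lip} and Lemma~\ref{trans}(i), $w_\rho\ge\rho_0^{-\alpha(\rho_0)}-\rho_0^{-N}>0$ at $x^\ell$. This proves the second inclusion.
\end{proof}

Call $(T,K,L)$ \emph{admissible} if $T\subset K\subset L$ are closed semi-algebraic subsets of $\R^p$ and $K$ is thin.

\begin{theorem}\label{main}
The triple of every reformulation of \eqref{VPO} is admissible and consists of subsets of $J_\infty(f,S)$. Conversely, let $(T,K,L)$ be admissible, with $T_\infty(f,S)\subset T$ and $L\subset J_\infty(f,S)$. Then there is a reformulation with
$$T_\infty(f',S')=T,\qquad K_\infty(f',S')=K,\qquad\wK_\infty(f',S')=L.$$
\end{theorem}
\begin{proof}
The first assertion follows from \eqref{chain} and Lemmas~\ref{formula} and~\ref{thin}. For the converse, apply Lemma~\ref{create} with $\rho_0=2+\|x\|^2$, $A=T$ and $\bar y=(+\infty,\ldots,+\infty)$. We get a Nash gauge $\rho$ with $T^\rho=T$. Write $\alpha:=\alpha(\rho)$.

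\emph{Step 1: the change of variables.} By Lemma~\ref{curves} there are an integer $d\ge1$ and points $z(y,r)\in S$ such that, for each $y\in L$ and large $r$,
\begin{equation}\label{rate}
\rho(z(y,r))=r,\qquad\|f(z(y,r))-y\|\le r^{-2/d}.
\end{equation}
Put $\varepsilon:=\rho^{-1/d}$, and take $U$ and $\phi$ for the set $K$ from Lemma~\ref{wall}. Let $\chi_L$ be a cutoff equal to $1$ where $\dist(f,L)\le\varepsilon$ and to $0$ where $\dist(f,L)\ge2\varepsilon$. Let $\chi_K$ be a cutoff with
\begin{align*}
\chi_K&=1\quad\text{where }\dist(f,K)\le\varepsilon\text{ and }\dist(f,\R^p\setminus U)\ge2\varepsilon,\\
\chi_K&=0\quad\text{where }\dist(f,K)\ge2\varepsilon\text{ or }\dist(f,\R^p\setminus U)\le\varepsilon.
\end{align*}
The functions
$$a:=\chi_L\,\rho f_1,\qquad b:=\chi_K\,\sigma\Big(\frac{\phi\circ f}{\varepsilon}\Big),$$
with $b$ extended by zero, are $C^1$ and semi-algebraic on $\R^n$, and $|b|\le1$. Choose an integer $N\ge1$ with $|a|+\|da\|\le\rho^{N-\alpha-1}$, and put $R:=\rho^N$. Apply Lemma~\ref{metric} to the gauge $R$, the mapping $q:=\frac12(a,Rb)$ and a large $\beta>\alpha$. This gives a change of variables with
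\begin{equation}\label{final}
\|e\|=3R,\qquad\|de\,\xi\|\asymp|dR\,\xi|+|da\,\xi|+R\,|db\,\xi|+R^{-\beta}\|\xi\|.
\end{equation}
By Lemma~\ref{formula}, $T_\infty(f',S')=T^\rho=T$.

\emph{Step 2: no other values occur.} Let $\{x^\ell\}$ escape with a value $y\notin K$. Then $y\notin T^\rho$, so we have the vectors $\xi^\ell$ of Lemma~\ref{trans}(ii). For large $\ell$ the function $b$ vanishes near $x^\ell$, and \eqref{final} gives
$$\|de\,\xi^\ell\|=O\big(|da\,\xi^\ell|+1/\rho\big)=O(R/\rho).$$
By \eqref{dual}, $\|e(x^\ell)\|\,v'(e(x^\ell))\to\infty$. If $y\notin L$, then $a$ also vanishes near $x^\ell$, and $v'(e(x^\ell))\to\infty$. Thus $K_\infty(f',S')\subset K$ and $\wK_\infty(f',S')\subset L$.

\emph{Step 3: all prescribed values occur.} Let $y\in L$ and $z=z(y,r)$ with $r$ large. By \eqref{rate}, $a=\rho f_1$ near $z$. For every $\xi\in D(z)$,
$$r\le|\rho\,df_1\,\xi|\le|da\,\xi|+|f_1(z)|\,|d\rho\,\xi|\le c_1\|de\,\xi\|,$$
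where $c_1$ is independent of $r$ and $\xi$. So $v'(e(z))\le c_1/r$, and $y\in\wK_\infty(f',S')$.

Now let $y\in K\cap U$. Then $b=\sigma(\vartheta)$ near $z$, where $\vartheta:=(\phi\circ f)/\varepsilon$. Since $\phi(y)=0$, \eqref{rate} gives $\vartheta(z)\to0$. Since $\nabla\phi(y)\in\R^p_+\setminus\{0\}$ and $\nabla\phi\ge0$ on $U$, there is a $c_2>0$ with $d(\phi\circ f)\xi\le-c_2$ for all $\xi\in D(z)$ and large $r$. From
$$db\,\xi=\sigma'(\vartheta)\Big(\frac{d(\phi\circ f)\xi}{\varepsilon}+\frac{\vartheta}{Nd}\cdot\frac{dR\,\xi}{R}\Big)$$
we obtain, for large $r$ and all $\xi\in D(z)$,
$$\frac{c_2}{\varepsilon}\le2|db\,\xi|+\frac{|dR\,\xi|}{R}\le c_3\frac{\|de\,\xi\|}{\|e\|}.$$
Hence $\|e(z)\|\,v'(e(z))=O(r^{-1/d})$, and $y\in K_\infty(f',S')$. This set is closed and $K\cap U$ is dense in $K$, so it contains $K$.
\end{proof}

\begin{remark}\label{nashdata}
The construction also works when $f$, $g$, $h$ are Nash mappings on $\R^n$. In the proof of Lemma~\ref{metric}, apply Lemma~\ref{alg} to $(\rho,\psi,f,g,h)$. Then $f\circ\pi$, $g\circ\pi$ and $h\circ\pi$ agree on $V$ with polynomials, which we take as the new data. Lemma~\ref{formula} depends only on the restrictions of the data to $V$, and no other step of the construction uses polynomiality.
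\end{remark}

\begin{corollary}\label{two}
Fix $\bar y\in\ER^p$, and consider the Palais--Smale condition, the Cerami condition and $M$-tameness at $\bar y$.
\begin{itemize}
\item[(i)] If one of them holds for some reformulation, then all three hold for some reformulation.
\item[(ii)] Any one of them holds for every reformulation if and only if $f$ is proper on $S$ at $\bar y$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) By \eqref{chain} the given reformulation is $M$-tame at $\bar y$. Apply Theorem~\ref{collapse} to it, noting that a composition of changes of variables is a change of variables.

(ii) Properness is invariant and implies the three conditions. Conversely, let $y\in J\lev(f,S)$. Apply Lemma~\ref{create} with $A=\{y\}$, and then Lemma~\ref{metric} with $q=0$. The resulting reformulation has $y\in T\lev(f',S')$, so all three conditions fail by \eqref{chain}.
\end{proof}

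\begin{example}
Let $f(x)=x_1$ on $S=\R^2$. Its triple is $(\emptyset,\emptyset,\emptyset)$, and $J_\infty=\R$. After we add the variable $z=x_1x_2$, formula \eqref{dual} gives
$$v'(e(x))=\sqrt{\frac{1+x_1^2}{1+x_1^2+x_2^2}}.$$
As $x_1\to y$ and $|x_2|\to\infty$, we get $v'\to0$ and $\|e\|v'\to1+y^2$. The new triple is $(\emptyset,\emptyset,\R)$.

If we add $z=3x_2(1-x_1x_2)$ instead, the tangency variety is given by
$$\partial_{x_2}\|e\|^2=2x_2(3x_1x_2-2)(6x_1x_2-5)=0,$$
so $T_\infty(f',S')=\{0\}$. By Theorem~\ref{main}, the triples of the reformulations of this linear problem are exactly the chains $T\subset K\subset L$ with $K$ finite and $L\subset\R$ closed and semi-algebraic.\qed
\end{example}

\section{Existence of Problems with Prescribed Values at Infinity}\label{S5}

We shall use a computation from the proof of \cite[Theorem 4.1]{DJWZ}, which is also valid for Nash data. For $y\in T_\infty(f,S)$, choose a semi-algebraic curve $x(r)\in\Gamma(f,S)$ with $\|x(r)\|=r$ and $f(x(r))\to y$, together with semi-algebraic multipliers. Pairing $\Lambda=\mu x$ with $x'(r)$ gives $\mu r=\sum_k\tau_k\,(f_k\circ x)'(r)$. A convergent semi-algebraic function has derivative $o(1/r)$, so
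\begin{equation}\label{mu}
|\mu|\le o(r^{-2})\sum_k\tau_k.
\end{equation}

\begin{theorem}\label{inverse}
For $T,K,L\subset\R^p$ the following are equivalent:
\begin{itemize}
\item[(i)] $(T,K,L)$ is admissible.
\item[(ii)] It is the triple of a problem \eqref{VPO} satisfying \MF.
\item[(iii)] It is the triple of a reformulation of the linear problem ${\rm Min}_{\R^p_+}\{(x_1,\ldots,x_p)\colon x\in\R^{p+1}\}$.
\item[(iv)] It is the triple of an unconstrained polynomial problem.
\end{itemize}
\end{theorem}
\begin{proof}
Both (iii) and (iv) imply (ii), and (ii) implies (i) by Theorem~\ref{main}. The linear problem has $J_\infty=\R^p$. Its tangency variety lies in $\{x_{p+1}=0\}$, so $T_\infty=\emptyset$. Thus (i) implies (iii) by the same theorem. It remains to prove that (i) implies (iv).

\emph{Step 1: a mapping with enough values.} By induction on the dimension, $K$ is a finite union of semi-algebraic sets, each open in the nonsingular locus of an algebraic set. Let $P_1,\ldots,P_d$ list generators of the ideals of all these algebraic sets. By thinness and Gordan's theorem, for each $y\in K$ there are $\tau\in\R^p_+$ with $\sum_k\tau_k=1$ and $c\in\R^d$ such that
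\begin{equation}\label{normal}
\tau=\sum_jc_j^3\,\nabla P_j(y),\qquad c_jP_j(y)=0\quad\text{for all }j.
\end{equation}
In the variables $x\in\R^p$, $c\in\R^d$ and $s,t,\kappa\in\R$, define
$$\Phi:=tx+\Big(\kappa(st^2-1)-\sum_jc_j^3P_j(tx)\Big)\one.$$
Differentiation shows the following.
\begin{itemize}
\item[(a)] For $y\in K$, take $\tau$ and $c$ as in \eqref{normal}, $x=y$, $s=t=1$ and $\kappa=0$. Then $\Phi=y$ and $\nabla\langle\tau,\Phi\rangle=0$.
\item[(b)] For $y\in\R^p$, take $c=0$, $x=y/t$, $s=t^{-2}$ and $\kappa=-y_1/2$. Then $\Phi=y$, and $\nabla\Phi_1\to0$ as $t\to0$.
\end{itemize}

\emph{Step 2: removing unwanted values.} A closed semi-algebraic set has the form $A=\bigcup_i\bigcap_j\{P_{ij}\ge0\}$ \cite[Section 2.7]{BCR}. Put $Q_A(y,z):=\prod_i\sum_j(P_{ij}(y)-z_{ij}^2)^2$, with $Q_\emptyset:=1$. If $y\in A$, then $Q_A(y,z)=0$ for some $z$. If $y\notin A$, then $Q_A$ is bounded away from zero near $y$, uniformly in $z$.

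Use separate blocks of variables $z$ for $T$, $K$ and $L$, and add three more variables $\zeta,\eta,w$. Write $X'=(x,c,s,t,\kappa,z,\zeta)$, $X=(X',\eta,w)$ and $\varrho=1+\|X'\|^2$. We use the following variant of the classical polynomial with an unattained infimum:
$$E:=\eta^2+(\eta^4\varrho-1)^2.$$
Considering the cases $\eta^4\varrho\le\frac12$ and $\eta^4\varrho>\frac12$, we see that $E\ge\frac14\varrho^{-1/2}$. For $\eta=\varrho^{-1/4}$ we have $E=\varrho^{-1/2}$. Define
$$Q:=Q_L(\Phi,z)+E\,Q_K(\Phi,z)+E^2Q_T(\Phi,z),\qquad F(X):=\Phi+(w^3+wQ)\one.$$
We show that the triple of $F$ is $(T,K,L)$.

Take $w=0$ and $\eta=\varrho^{-1/4}$. Then $F=\Phi$, and $\nabla\langle\tau,F\rangle=(\nabla_{X'}\langle\tau,\Phi\rangle,0,Q)$ whenever $\sum_k\tau_k=1$. Given $y$, fix $z$ so that $Q_A(y,z)=0$ for each $A\in\{T,K,L\}$ containing $y$. For $y\in L$, the points (b) have $Q\to0$, so $y\in\wK_\infty$. For $y\in K$, the points (a) with $\zeta\to\infty$ have $Q=O(\|X\|^{-2})$, so $y\in K_\infty$. For $y\in T$, the same points have $Q=0$, so $y\in T_\infty$.

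Conversely, $\partial_wF=(3w^2+Q)\one$, so $v\ge3w^2+Q$. Along an escaping sequence with value $y$ and $v\to0$, we therefore have $w\to0$, $Q\to0$ and $\Phi\to y$. This forces $y\in L$. If $y\notin K$, then $Q\ge\delta/\|X\|$ eventually, for some $\delta>0$, so $\|X\|v\not\to0$. Thus $\wK_\infty=L$ and $K_\infty=K$.

Finally, let $y\in T_\infty$ and take a curve as in \eqref{mu}. There are no constraints, so $\tau\ne0$ and we may assume $\sum_k\tau_k=1$. Then $v\le|\mu|r\to0$, so $\Phi\to y$. The $w$-component of the tangency equation gives $Q=\mu w-3w^2\le\mu^2/12=o(r^{-4})$. If $y\notin T$, we would have $Q\ge\delta r^{-2}$ for some $\delta>0$. Hence $y\in T$.
\end{proof}

The last theorem treats the case most relevant to Pareto solutions. It shows that the argument behind \cite[Theorem 4.2]{DJWZ} yields the only further relation between the three sets.

\begin{theorem}\label{below}
A triple $(T,K,L)$ belongs to some problem \eqref{VPO} that satisfies \MF\ and has $f$ bounded from below on $S$ if and only if it is admissible, $T$ is bounded from below, and $L\subset T+\R^p_+$.
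\end{theorem}
\begin{proof}
For the necessity, only the last inclusion needs proof, and we argue as in \cite{DJWZ}. Let $\{x^\ell\}$ escape with value $y$. Minimize $\sum_kf_k$ on the compact set $\{x\in S\colon\|x\|=\|x^\ell\|,\ f(x)\le f(x^\ell)\}$. By the Fritz John conditions the minimizers lie in $\Gamma(f,S)$. Their values are bounded, and any cluster value $y'$ satisfies $y'\in T$ and $y'\le y$.

We turn to the sufficiency. If $T=\emptyset$, then $L=\emptyset$, and $f=\|x\|^2\one$ on $\R^n$ works. Otherwise, approximate the function $1-(1+s^2)\dist(y,T)$ on $\R^p\times\R$ within $\frac14$ by a Nash function. Subtract from the latter one of its regular values in $(\frac14,\frac34)$. The resulting Nash function $h$ has $0$ as a regular value, and
$$T\times\R\subset\{h\ge0\}\subset\{(y,s)\colon\dist(y,T)\le(1+s^2)^{-1}\}.$$
On $S:=\{(y,s,u)\in\R^p\times\R\times\R^p\colon h(y,s)\ge0\}$, which satisfies \MF, put
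$$f_k:=y_k+u_k^2+\frac{\|u\|^2}{1+s^2},\qquad k=1,\ldots,p.$$
This mapping is bounded from below on $S$. Fixing $y\in T$ and $u$, and letting $s\to\infty$, we see that $L\subset T+\R^p_+\subset J_\infty(f,S)$.

Consider a tangency curve as in \eqref{mu}. The $u_i$-component of the tangency equation reads
$$2u_i\Big(\tau_i+\frac{\sum_k\tau_k}{1+s^2}\Big)=\mu u_i.$$
If $u\ne0$, then $\mu\ge2\sum_k\tau_k/(1+r^2)$. For large $r$, \eqref{mu} then forces $\tau=0$ and $\mu=0$, which is impossible because $0$ is a regular value of $h$. So $u=0$ and $f=y$ for large $r$. It follows that $|s|\to\infty$ and that the limit of $f$ lies in $T$. Thus $T_\infty(f,S)\subset T$. Theorem~\ref{main} and Remark~\ref{nashdata} now give a polynomial problem with the same image and with the triple $(T,K,L)$.
\end{proof}

\section{Conclusions and Further Discussions}\label{S6}

The differences between the Palais--Smale condition, the Cerami condition and $M$-tameness come entirely from the choice of variables. One extra variable removes them, and other changes of variables produce every difference compatible with thinness and with the non-properness set. Up to reformulation, the four conditions of \cite{DJWZ} reduce to two: properness, and $M$-tameness in some system of variables. The following questions are not settled here.
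\begin{itemize}
\item[(i)] [Smallest tangency sets] By Theorem~\ref{main}, applied to each reformulation, the tangency sets of the reformulations of a problem form an upward closed family among the closed thin subsets of $J_\infty(f,S)$. For $M$-tame problems this family contains all such subsets. When $f$ is bounded from below, the proof of Theorem~\ref{below} shows that every member contains the minimal points of $J_\infty(f,S)$. Does the family always have a least element?
\item[(ii)] [Unconstrained problems] Can the problem in Theorem~\ref{below} be taken without constraints? Can the number of variables in Theorem~\ref{inverse}(iv) be taken close to $p$?
\end{itemize}

\end{document}
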